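# Exact Posterior Limits for a Non-parametric Survival Model under an Undersmoothing Gaussian Process Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit of the posterior distribution of the conditional survival function in the sigmoid Gaussian process model of Fernández, Rivera and Teh. The limit is uniform over the covariates and over time, either on a finite follow-up interval or on all of $\mathbb R^+$. The kernels are fixed, of Matérn type, with smoothness $\alpha>0$. We assume that the true coefficient functions are bounded and smoother than the prior, and that the covariates have some effect. The covariates are random with a density bounded below, and a positive fraction of subjects is followed to the end.

For $\alpha>1/2$ we obtain an efficient Bernstein–von Mises theorem, and credible bands have exact asymptotic coverage. For $\alpha=1/2$, the Ornstein–Uhlenbeck case, the Gaussian limit is displaced by an explicit function, which is non-zero for every such true parameter. For $\alpha<1/2$ the displacement dominates: the contraction rate is exactly $n^{-2\alpha/(2\alpha+1)}$ and the coverage of the bands tends to zero.

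## 1 Introduction

Let $T$ be a lifetime with covariate $X\in[0,1]^d$. To allow the effect of $X$ to change over time, [5, Fernández, Rivera and Teh (2016)] proposed the random hazard function
$$\lambda(t,x)=\Omega\,\sigma\Big(\eta_0(t)+\sum_{j=1}^dx_j\eta_j(t)\Big),$$
where $\sigma$ is the sigmoid function and the $\eta_j$ are stationary Gaussian processes. Later, [6, Fernández and Teh (2016)] proved posterior consistency on $\mathbb R^+$ for the survival function averaged over strata of covariates. The Ornstein–Uhlenbeck kernel is one of their two main examples. It is the stationary analogue of the random walk priors used for time-varying effects since [7, Gamerman (1991)].

Consistency does not say how fast the posterior learns, or whether its credible bands can be trusted. We answer both questions for Matérn-type priors that are rougher than the truth. This choice is usually considered safe, as it is in Gaussian linear models [12, Knapik, van der Vaart and van Zanten (2011)]. Under the assumptions of Section 4.4, we show that a posterior draw satisfies, uniformly in $(t,x)$,
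$$S_\theta\approx\text{efficient estimator}+n^{-1/2}\,\mathbb G+n^{-2\alpha/(2\alpha+1)}B .$$
Here $\mathbb G$ is the efficient Gaussian limit and $B$ is an explicit function that never vanishes identically. Hence, among these priors, the Bernstein–von Mises theorem holds if and only if $\alpha>1/2$. For the Ornstein–Uhlenbeck kernel it fails however smooth the truth is. In that case we also show how to remove the bias by fitting the model twice.

Bernstein–von Mises theorems in survival analysis are known on bounded time intervals in several settings:

- neutral-to-the-right priors [10, Kim and Lee (2004)];
- the regression parameter of the Cox model, under smooth Gaussian priors [1, Castillo (2012)];
- the survival function under truncated histogram and wavelet priors, without covariates [4, Castillo and van der Pas (2021)] or with proportional hazards [15, Ning and Castillo (2024)].

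For the sigmoid link, [11, Kirichenko and van Zanten (2015)] give contraction rates for Poisson intensities on bounded domains. We know of no earlier posterior limit theorem with non-parametric time-varying effects on the hazard.

Posterior bias caused by too much smoothing is studied in [2, Castillo (2012)] and [17, Rivoirard and Rousseau (2012)]. Our bias has the opposite cause, and is related to the incidental parameter problem of [14, Neyman and Scott (1948)]. The closest Bayesian precedents we know are the quadratic functional in white noise in [3, Castillo and Rousseau (2015)] and the Poisson example of growing dimension in [16, Panov and Spokoiny (2015)]. In both, the posterior has independent coordinates. Here it has no product structure, the log-likelihood need not be concave, and the information degenerates as $t\to\infty$.

The proof has two parts. The first shifts the prior in the least favourable direction, as in [1, 3]; see [18, Rosa (2026)] for an approach to such theorems by Stein's method. This leaves second-order terms, which are usually required to be negligible. The second part computes them, for every $\alpha>0$. It combines a decomposition of the prior, obtained by the greedy procedure of [13, Mallat and Zhang (1993)], with the freezing of coefficients familiar from [19, Silverman (1984)].

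Section 2 describes the model and Section 3 the notions of convergence. Section 4 defines the limit and lists the assumptions. Section 5 contains the results and derives them from a sequence of lemmas, which are proved in the Appendix. Section 6 discusses the assumptions.

## 2 Model

Let $d\ge1$, $z=(1,x_1,\dots,x_d)^\top$ and $\theta=(\Omega,\eta)$, with $\eta=(\eta_0,\dots,\eta_d)^\top$. Given $\theta$ and $X=x$, the lifetime has hazard and survival functions
$$\lambda_\theta(t,x)=\Omega\,\sigma(z^\top\eta(t)),\qquad S_\theta(t,x)=\exp\Big(-\int_0^t\lambda_\theta(s,x)\,ds\Big),$$
where $\sigma(s)=(1+e^{-s})^{-1}$. Under the prior $\Pi$, the variable $\Omega\sim\nu$ and the continuous stationary processes $\eta_j\sim\mathcal{GP}(0,\kappa_j)$ are independent. We define these processes on all of $\mathbb R$.

The covariate has distribution $Q$. A censoring time $T^c\le\tau$, where $0<\tau\le\infty$, is independent of $T$ given $X$. We observe $n$ independent copies of $(Z,\Delta,X)$, with $Z=T\wedge T^c$ and $\Delta=\mathbf 1\{T\le T^c\}$. The choice $T^c=\tau=\infty$ gives the random design of [6]. We write $\mathcal T=[0,\tau]\cap\mathbb R$ and $\mathcal I=\mathcal T\times[0,1]^d$.

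## 3 Posterior Convergence

The data have law $\mathbb P_0$, determined by a true parameter $\theta_0=(\Omega_0,\eta^*)$, and $\Pi_n$ denotes the posterior. A statement holds *with high posterior probability* (w.h.p.p.) if its posterior probability tends to one in $\mathbb P_0$-probability. Terms $o(\cdot)$ and $O(\cdot)$ depending on $\theta$ are understood in this sense.

We write $V_n\rightsquigarrow V$ if the bounded Lipschitz distance between the posterior law of $V_n$ and the law of $V$ tends to zero in probability. For functions on $\mathcal I$ we use the supremum norm.

Our starting point is the following general result. Its proof is non-asymptotic, so the model may depend on $n$.

**Theorem 1** (Ghosal and van der Vaart [8, Theorem 8.9 and Lemma 8.10]). *Consider i.i.d. observations $O_i$ with density $p_0$. Let $\bar\epsilon_n\le\epsilon_n$ and $n\bar\epsilon_n^2\to\infty$. Suppose that*

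1. *the set $\{p:\mathbb E_0\log(p_0/p)\le\bar\epsilon_n^2,\ \mathbb E_0\log^2(p_0/p)\le\bar\epsilon_n^2\}$ has prior mass at least $e^{-n\bar\epsilon_n^2}$;*
2. *outside a set of prior mass at most $e^{-5n\bar\epsilon_n^2}$, the model is covered by $e^{n\epsilon_n^2}$ Hellinger balls of radius $\epsilon_n/2$.*

*Then, for every $M_n\to\infty$, the Hellinger distance to $p_0$ is at most $M_n\epsilon_n$ w.h.p.p. Moreover, $\int\prod_i(p/p_0)(O_i)\,d\Pi\ge e^{-3n\bar\epsilon_n^2}$ with probability tending to one.*

We also use the Cameron–Martin formula, the inequalities of Anderson, Borell, Dudley, Bernstein and Hanson–Wright [9, Chapters 2 and 3], and Burkholder's inequality.

## 4 Framework

### 4.1 Notation

Write $\lambda_0$ and $S_0$ for the true hazard and survival functions. Let $\sigma_0=\sigma(z^\top\eta^*(t))$ and $\pi(t,x)=\mathbb P_0(T^c\ge t\mid X=x)$. Define measures on $\mathcal I$ by
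$$N_i(g)=\Delta_ig(Z_i,X_i),\qquad R_i(g)=\int_0^{Z_i}(g\lambda_0)(t,X_i)\,dt,\qquad M_i=N_i-R_i,$$
and let $N,R,M$ be their sums over $i\le n$. Put $m_t(dx)=(\pi S_0\lambda_0)(t,x)\,Q(dx)$ and $m=m_t(dx)\,dt$. Then $\mathbb E_0N_i(g)=\mathbb E_0R_i(g)=m(g)$ and $\mathbb E_0M_i(g)^2=m(g^2)$.

We identify $\theta$ with the function $y=(v,u)$, where $v=\log(\Omega/\Omega_0)$ and $u=\eta-\eta^*$. Vectors and matrices in the $u$ coordinates are padded with zeros when necessary.

For a function $F(y;t,x)$, we write $F(y)$ for $(t,x)\mapsto F(y(t);t,x)$. Its gradient and Hessian at $y=0$ are $\dot F$ and $\ddot F$. The logarithm of $\lambda_\theta/\lambda_0$ is
$$r(y;t,x)=v+\log\sigma\big(z^\top(\eta^*(t)+u)\big)-\log\sigma_0,$$
so that $\dot r=(1,(1-\sigma_0)z)$ and $\ddot r=-\sigma_0(1-\sigma_0)zz^\top$. The log-likelihood ratio is
$$L(y)=N(r(y))-R(e^{r(y)}-1).$$
All derivatives of $r$ in $y$ are bounded. So are $e^r$ and its derivatives, when $v$ and $\eta^*$ are bounded.

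### 4.2 The efficient Gaussian limit

Define
$$W(h)=M(\dot r^\top h),\qquad J(t)=\int\dot r\dot r^\top dm_t,\qquad\langle h,y\rangle_J=\int h^\top Jy\,dt .$$
Let $I(t)$ be the $uu$ block of $J(t)$ and $J_{uv}(t)$ its off-diagonal column. The derivative of $S_\theta(t,x)$ at $\theta_0$ is $y\mapsto\int g_{t,x}^\top y\,ds$, where
$$g_{t,x}(s)=-\mathbf 1\{s\le t\}\,S_0(t,x)\,(\lambda_0\dot r)(s,x).$$
Denote its $u$ component by $g^u_{t,x}$ and put
$$h^\Omega=(1,-I^{-1}J_{uv}),\qquad h^\circ_{t,x}=(0,I^{-1}g^u_{t,x}),\qquad c_{t,x}=\frac{\int g_{t,x}^\top h^\Omega\,ds}{\langle h^\Omega,h^\Omega\rangle_J},\qquad h_{t,x}=h^\circ_{t,x}+c_{t,x}h^\Omega .$$
Since $\langle h^\Omega,y\rangle_J=v\langle h^\Omega,h^\Omega\rangle_J$, block multiplication gives
$$\langle h_{t,x},y\rangle_J=\int g_{t,x}^\top y\,ds\tag{1}$$
for all bounded $y$ with constant first coordinate. Thus $M_1(\dot r^\top h_{t,x})$ is the efficient influence function.

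Let $\mathbb W_n(t,x)=n^{-1/2}W(h_{t,x})$, and let $\mathbb G$ be the centred Gaussian process with covariance $\langle h_{t,x},h_{t',x'}\rangle_J$. Neither depends on the prior.

### 4.3 The bias

Let $q=2\alpha+1$, and let $D=\operatorname{diag}(D_0,\dots,D_d)$ contain the constants of (A1) below. Define
$$\Gamma(t)=\frac1{2\pi}\int_{\mathbb R}\big(I(t)+|\omega|^qD^{-1}\big)^{-1}d\omega=\frac{D^{1/2}\big(D^{1/2}I(t)D^{1/2}\big)^{1/q-1}D^{1/2}}{q\sin(\pi/q)},$$
and
$$b=\Big(1-\frac1{2q}\Big)\operatorname{tr}\big((\ddot r+\dot r\dot r^\top)\Gamma\big)=\Big(1-\frac1{2q}\Big)(1-\sigma_0)(1-2\sigma_0)\,z^\top\Gamma z .$$
The bias is
$$B(t,x)=\mathcal L(h_{t,x})-S_0(t,x)\int_0^t(\lambda_0b)(s,x)\,ds,\qquad\mathcal L(h)=-m(b\,\dot r^\top h)-\Big(1-\frac1q\Big)m(h^\top\ddot r\,\Gamma\dot r).\tag{2}$$
Multiplying all the kernels by $c$ multiplies $\Gamma$, and hence $B$, by $c^{1/q}$.

### 4.4 Assumptions

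- **(A1)** We have $\kappa_j(t)=(2\pi)^{-1}\int e^{i\omega t}\hat\kappa_j(\omega)\,d\omega$, where $\hat\kappa_j$ is even, positive, continuously differentiable and non-increasing on $\mathbb R^+$. For some $\alpha>0$ and $q=2\alpha+1$, as $\omega\to\infty$, we have $\omega^q\hat\kappa_j(\omega)\to D_j\in(0,\infty)$ and $\hat\kappa_j'(\omega)=O(\omega^{-q-1})$.
- **(A2)** The prior $\nu$ has a density that is positive and continuous at $\Omega_0$, and $\int|\log\Omega|\,d\nu<\infty$.
- **(A3)** The distribution $Q$ has a density bounded away from zero. The function $\pi$ is bounded away from zero on $\mathcal I$ and is Lipschitz in $t\in\mathcal T$, uniformly in $x$.
- **(A4)** The function $\eta^*$ belongs to the space $C^\beta(\mathbb R)$ of bounded Hölder functions, for some $\beta>\alpha$. The effects $\eta_1^*,\dots,\eta_d^*$ are not all identically zero on $\mathcal T$.

Matérn kernels with a common smoothness $\alpha$ satisfy (A1). The Ornstein–Uhlenbeck kernel $\kappa_j(0)e^{-|t|/l_j}$ has $\alpha=1/2$ and $D_j=2\kappa_j(0)/l_j$. Gamma priors satisfy (A2).

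## 5 Main Result

**Theorem 2.** *Assume (A1)–(A4). Then $\mathbb W_n$ converges weakly to $\mathbb G$ in $\ell^\infty(\mathcal I)$, and $B$ is bounded, continuous and not identically zero. Moreover:*

*(i) if $\alpha>1/2$, then $\sqrt n\,(S_\theta-S_0)-\mathbb W_n\rightsquigarrow\mathbb G$;*

*(ii) if $\alpha=1/2$, then $\sqrt n\,(S_\theta-S_0)-\mathbb W_n\rightsquigarrow\mathbb G+B$;*

*(iii) if $\alpha<1/2$, then $n^{2\alpha/(2\alpha+1)}(S_\theta-S_0)\rightsquigarrow B$.*

*In all three cases the hazard satisfies*
$$n^{2\alpha/(2\alpha+1)}\,m\big((\lambda_\theta/\lambda_0-1)^2\big)\rightsquigarrow\Big(2-\frac1q\Big)\int_{\mathcal T}\operatorname{tr}(I\Gamma)\,dt\in(0,\infty).\tag{3}$$

The loss used in [6] is $\|S_\theta-S_0\|_{\mathcal A}$, where
$$\|f\|_{\mathcal A}=\sup\Big|\int_A\big(f(s,x)-f(t,x)\big)Q(dx)\Big|$$
and the supremum is over $s,t\in\mathcal T$ and rectangles $A$. This seminorm is at most $2\|f\|_\infty$. It is positive at $B$, because $B$ is continuous, non-zero and vanishes at $t=0$. We obtain the rate in their consistency theorem.

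**Corollary 3.** *Assume (A1)–(A4). If $\alpha\ge1/2$, the posterior contracts in $\|\cdot\|_{\mathcal A}$ at rate $n^{-1/2}$. If $\alpha<1/2$, then $n^{2\alpha/(2\alpha+1)}\|S_\theta-S_0\|_{\mathcal A}\rightsquigarrow\|B\|_{\mathcal A}>0$.*

Without censoring, the empirical distribution attains $n^{-1/2}$ in this loss. For $\alpha<1/2$ the posterior is therefore slower by a power of $n$.

Now let $\hat S_n$ be the pointwise posterior median of $S_\theta$. For $0<p<1$, let $\varkappa_n$ be the posterior $(1-p)$-quantile of $\|S_\theta-\hat S_n\|_\infty$, and let $\varkappa$ be the $(1-p)$-quantile of $\|\mathbb G\|_\infty$.

**Corollary 4.** *Assume (A1)–(A4). The coverage of the credible band $\hat S_n\pm\varkappa_n$ tends to $1-p$ if $\alpha>1/2$, and to zero if $\alpha<1/2$. If $\alpha=1/2$, then:*

*(a) at every point where $B\ne0$, the equal-tailed credible interval of level $1-p$ has limiting coverage strictly below $1-p$;*

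*(b) the upper limit of the coverage of the band is at most $\mathbb P(\|\mathbb G+B\|_\infty\le\varkappa)\le1-p$, and this probability tends to zero when the kernels are multiplied by a constant tending to infinity;*

*(c) if $\hat S_n'$ is the posterior median under the kernels $4\kappa_j$, then $2\hat S_n-\hat S_n'=S_0+n^{-1/2}\mathbb W_n+o_{\mathbb P_0}(n^{-1/2})$ uniformly, and the band $2\hat S_n-\hat S_n'\pm\varkappa_n$ has coverage tending to $1-p$.*

*Proof.* For each $\delta>0$ we have $\sup_{t,x}\mathbb P(\mathbb G(t,x)>\delta)<1/2$. Hence, if $V_n\rightsquigarrow\mathbb G$, the pointwise posterior medians of $V_n$ tend to zero uniformly. For $\alpha\ge1/2$ this gives
$$\sqrt n(\hat S_n-S_0)=\mathbb W_n+\mathbf 1\{\alpha=1/2\}B+o_{\mathbb P_0}(1).$$
Also $\sqrt n\varkappa_n\to\varkappa$, because the distribution function of $\|\mathbb G\|_\infty$ is continuous and strictly increasing on $\mathbb R^+$. This proves the case $\alpha>1/2$ and, with Anderson's inequality, part (b).

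Part (a) follows from Theorem 2(ii), since $\mathbb G(t,x)$ is non-degenerate for $t>0$ by (1). For (c), the bias under $4\kappa_j$ is $2B$. Finally, if $\alpha<1/2$, then $n^{2\alpha/q}(\hat S_n-S_0)\to B$ while $n^{2\alpha/q}\varkappa_n\to0$. ∎

### Overview of proofs

Put
$$K=n^{1/q},\qquad\rho=K/n=K^{-2\alpha},\qquad\epsilon=\sqrt\rho,\qquad a=n^\gamma .$$
Informally, the posterior fits $K$ local parameters, each with an error of order $\epsilon$. The errors average out over time, but their squares do not. This produces the bias of order $\rho$.

We use the following conventions, always for large $n$.

- The constants $c,C>0$, the powers $\ell$ of $\log n$, and the positive increasing polynomials $P$ on $\mathbb R^+$ may change at each occurrence.
- We write $A\preceq A'$ for $A\le a^CA'$. Exponents $c$ and $C$ do not depend on $\gamma$.
- We fix $\gamma>0$ so small that $a^Cn^{-c}\le n^{-c/2}$ in each of the finitely many places where this is used.

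#### Information on the half-line

Let $w(t)=\max_xS_0(t,x)$ and $\|f\|_w^2=\int|f|^2w\,dt$. Since $c\le\lambda_0\le\Omega_0$, we have $m_t([0,1]^d)\le Cw(t)$, and $e^{-C(t-s)}\le w(t)/w(s)\le e^{-c(t-s)}$ for $s\le t$. We give $\mathcal I$ the totally bounded metric $\varrho=|e^{-t}-e^{-t'}|+|x-x'|$.

**Lemma 5.** *(a) For all $t\in\mathcal T$ and $u\in\mathbb R^{d+1}$,*
$$\int(|r(0,u)|\wedge1)^2dm_t\ge(|u|\wedge1)^2\,w(t)/P(t).$$
*In particular, $I(t)\ge w(t)/P(t)$.*

*(b) On some interval $\mathcal T_0\subset\mathcal T$ we have $J(t)\ge c$, and $\int(|r(y)|\wedge1)^2dm_t\ge c(|y|\wedge1)^2$ for all $y\in\mathbb R^{d+2}$.*

**Lemma 6.** *At time $s$, the functions $h^\circ_{t,x}$, $h^\Omega$ and $h_{t,x}$ are bounded by $P(s)$. Apart from a jump at $t$, they are locally Hölder of order $\beta\wedge1$, with constant $P(s)$.*

*As functions of $(t,x)$, the quantities $c_{t,x}$ and $h^\circ_{t,x}\in L^2(w)$ are $\varrho$-Hölder, and $B$ is uniformly $\varrho$-continuous. All three vanish as $t\to\infty$.*

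*The process $\mathbb W_n$ converges weakly to $\mathbb G$, which has uniformly $\varrho$-continuous paths. Finally, $B\not\equiv0$.*

#### Decomposition of the prior

Let $T_n=\tau\wedge C\log n$, with $C$ so large that $w(T_n)\le n^{-3}$ when $\tau=\infty$. Censoring the observations at $T_n$ changes the sample with probability tending to zero. From now on we do so, and take supremum norms and integrals against $w$, $m$ and $J$ over $[0,T_n]$.

Write $\eta=\chi+\zeta$, where the two terms are independent stationary Gaussian processes with independent coordinates. Their spectral densities are $\hat\kappa_j-\hat k_j$ and $\hat k_j$ respectively, where
$$\hat k_j=\hat\kappa_j\wedge\hat\kappa_j(K/a).$$
Thus $\chi$ is band-limited and $\operatorname{Var}\zeta_j(t)\asymp a^{2\alpha}\rho$.

For rough priors, prior tail bounds alone do not exclude tall narrow peaks of $\zeta$ under the posterior. The next lemma moves these peaks, together with $\chi$, into a set of small cardinality. What remains is uniformly small and is still dominated by a Gaussian law.

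**Lemma 7.** *There are an event $\mathcal G$ for $(\chi,\zeta)$, with $\Pi(\mathcal G^c)\le e^{-Ka^{2q}}$, and a set $\mathcal N$ of bounded functions with constant first coordinate, with $\log|\mathcal N|\le\ell K/a$, such that the following holds. On $\mathcal G\cap\{|v|\le1\}$ there is a measurable decomposition*
$$y=\psi+\zeta'+O(n^{-3})\ \text{ uniformly},\qquad\psi\in\mathcal N,\qquad\|\zeta'\|_\infty\preceq\epsilon,$$
*and for every measurable $\Phi\ge0$,*
$$\int_{\mathcal G\cap\{|v|\le1\}}\Phi(\psi,\zeta')\,d\Pi\le e^{\ell K/a}\max_{\psi\in\mathcal N}\int\Phi(\psi,\zeta)\,d\Pi.\tag{4}$$
*Moreover,*
$$\Pi(\|y-\zeta\|_\infty\le\epsilon n^{-c})\ge e^{-\ell K/a},\qquad\Pi(\|\zeta\|_\infty\le\ell a^\alpha\epsilon)\ge1/2.\tag{5}$$

Let $H(y)$ be the Hellinger distance between the laws of one observation under $y$ and under the truth. We call an event *rare* if its $\mathbb P_0$-probability is at most $\exp(-Kn^c)$.

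**Lemma 8.** *(a) For every bounded measurable $y=(v,u)$ with $v$ constant, $(|v|\wedge1)+\||y|\wedge1\|_w\le\ell H(y)$.*

*(b) For some $C$, the set $\Theta_n=\mathcal G\cap\{H(y)\le a^C\epsilon\}$ has high posterior probability.*

*(c) Suppose that a rare event is attached to each $(\Omega,\chi,\zeta)\in\Theta_n$, jointly measurably and with a common $c$. Then w.h.p.p. the event attached to the parameter does not occur.*

#### Local averages under the posterior

Let $\mathcal K$ be the covariance operator of $\zeta$ on $L^2(\mathbb R)$, and set $J=0$ outside $[0,T_n]$. Define
$$G=(1+n\mathcal KJ)^{-1}\mathcal K=\mathcal K^{1/2}(1+n\mathcal K^{1/2}J\mathcal K^{1/2})^{-1}\mathcal K^{1/2}.$$
This is the posterior covariance of $\zeta$ in a Gaussian experiment with information $nJ$. It has a continuous kernel, and $0\le G\le\mathcal K$. Let
$$G_0(t)=G(t,t),\qquad\Sigma(t)=G(t,t)+(nGJG)(t,t).$$

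**Lemma 9.** *Uniformly in $s$ and $t$, we have $|G(s,t)|\preceq\rho$ and $\int_{\mathbb R}|G(s,t)|\,ds\preceq1/n$. For every polynomial $P$,*
$$\int Pw\,\big(|G_0/\rho-\Gamma|+|\Sigma/\rho-(2-1/q)\Gamma|\big)\,dt\to0.\tag{6}$$

Call $F(y;t,x)$ *admissible* if $F(0)=0$, and $F$ and its first three derivatives in $y$ are bounded by $\ell$ on $\{|v|\le1\}$. Put $\bar y=(v,u\mathbf 1\{|u|\le1\})$. The next result is the main step.

**Proposition 10.** *With probability tending to one, $\int e^Ld\Pi\ge e^{-\ell K}$. Fix a deterministic family of polynomially many admissible functions. Then w.h.p.p., uniformly over the family,*
$$M(F(y))=n\,m(\dot F^\top G_0\dot r)+O(Ka^{-1/5}),\qquad R(F(y))=n\,m(F(y))+O(Ka^{-1/5}),\tag{7}$$
*and, for those $F$ that do not depend on $x$,*
$$\int F(y)\,w\,dt=\int\Big(\dot F^\top\bar y+\tfrac12\operatorname{tr}(\ddot F\Sigma)\Big)w\,dt+O(\rho a^{-1/5}).\tag{8}$$

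Formula (8) also expands $m(F(y))$ for a general admissible $F$, because $w^{-1}\int F\,dm_t$ is admissible.

#### Shifting the prior

Let $\mathbb H$ be the reproducing kernel Hilbert space of $\eta$. Its norm is equivalent to the Sobolev norm of order $\alpha+1/2$ on $\mathbb R$.

Let $h$ be one of the functions in Lemma 6. Define $\tilde h$ by setting the $u$ component of $h$ to zero outside $[0,T_n]$ and convolving it with a smooth probability density rescaled to $[-\iota,\iota]$, where $\iota=a^{1/10}/K$. The $v$ component is unchanged. Let $E$ be the $\iota$-neighbourhood of $\{0,t,T_n\}$ and let $\beta'=\beta\wedge\frac12$. Then
$$|h-\tilde h|\le\ell(\iota^{\beta\wedge1}+\mathbf 1_E)\ \text{ on }[0,T_n],\qquad\|\tilde h\|_{\mathbb H}\le\ell\,\iota^{\beta'-\alpha-1/2},\tag{9}$$
where the norm acts on the $u$ component. For the second bound, note that the truncated function has $L^2$ modulus of continuity at most $\ell\delta^{\beta'}$. Its Fourier transform therefore has squared norm at most $\ell2^{-2j\beta'}$ on $2^j\le|\omega|<2^{j+1}$, and we sum over $j$. In particular, $\|h-\tilde h\|_w\le n^{-c}$ and $\|\tilde h\|_{\mathbb H}^2\le n^{1-c}$.

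Take a grid of mesh $n^{-3}$ in $[0,T_n]\times[0,1]^d$, and let $[t,x]$ be the grid point nearest to $(t,x)$. Define
$$\Xi(h)=\partial_hL(y)-\langle h,\eta\rangle_{\mathbb H},$$
where $\partial_h$ is the directional derivative and the last term is the Paley–Wiener integral.

**Lemma 11.** *As processes indexed by $(t,x)\in\mathcal I$, we have $n^{-1/2}\,\Xi(\tilde h_{[t,x]})\rightsquigarrow\mathbb G$.*

**Proof of Theorem 2.** The first assertions are contained in Lemma 6. Formula (3) follows from (6) and (8), with $F=(e^r-1)^2$. For the rest, let $\delta_n=n^{-1/2}+\rho$ and
$$V(t,x)=S_0\log(S_\theta/S_0)=-S_0(t,x)\int_0^t\big(\lambda_0(e^{r(y)}-1)\big)(s,x)\,ds .$$
In Steps 1 to 3, $(t,x)$ is a grid point, $h=h_{t,x}$, and all bounds are uniform over the grid.

*Step 1: the functional.* The integrand of $V$, including the factor $S_0(t,x)$, is $w(s)$ times an admissible function. By (8), (6) and (1),
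$$V(t,x)=\langle h,\bar y\rangle_J-\rho\,S_0(t,x)\int_0^t(\lambda_0b)(s,x)\,ds+o(\rho).\tag{10}$$
Here we used that truncation at $T_n$ changes (1) by $O(n^{-2})$.

*Step 2: the score.* Differentiation gives $\partial_{\tilde h}L(y)=W(\tilde h)+M(F_1(y))-R(F_2(y))$, with the admissible functions
$$F_1=\tilde h^\top(\nabla r-\dot r),\qquad F_2=(e^r-1)\,\tilde h^\top\nabla r .$$
We have $\dot F_1=\ddot r\tilde h$ and $\dot F_2=\dot r\dot r^\top\tilde h$, and
$$\tfrac12\operatorname{tr}(\ddot F_2\Sigma)=\tfrac12(\dot r^\top\tilde h)\operatorname{tr}\big((\ddot r+\dot r\dot r^\top)\Sigma\big)+\tilde h^\top\ddot r\,\Sigma\dot r .$$
Proposition 10 and (6) therefore give
$$\partial_{\tilde h}L(y)=W(\tilde h)-n\langle\tilde h,\bar y\rangle_J+K\mathcal L(\tilde h)+o(K).\tag{11}$$

*Step 3: removing the smoothing.* Lemma 5 gives $w|\Gamma|\le Pw^{1/q}$, so $\mathcal L(\tilde h)=\mathcal L(h)+o(1)$ by (9). Bernstein's inequality and a union bound give $W(h-\tilde h)=o(\sqrt n)$.

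Apply (8) to $|y|^2/(1+|y|^2)$, and to the same function multiplied by $\mathbf 1_E$. With Lemma 9, this gives $\|\bar y\|_w^2\le C\rho$ and $\|\bar y\mathbf 1_E\|_w^2\le C\rho a^{-1/5}$. Hence
$$|\langle h-\tilde h,\bar y\rangle_J|\le\ell\,\iota^{\beta\wedge1}\epsilon+\ell\,\iota^{1/2}\epsilon\,a^{-1/10}=o(\delta_n).$$
For the first term we used $\beta\wedge1>\alpha\wedge\frac12$. The second term equals $\ell n^{-1/2}a^{-1/20}$.

Under the prior, $\langle\tilde h,\eta\rangle_{\mathbb H}$ is $N(0,\|\tilde h\|_{\mathbb H}^2)$. Since $\mathbb E_0e^L=1$ and $\int e^Ld\Pi\ge e^{-\ell K}$, the Gaussian tail bound and Markov's inequality show that w.h.p.p.
$$|\langle\tilde h,\eta\rangle_{\mathbb H}|\le\ell\sqrt K\|\tilde h\|_{\mathbb H}\le\ell a^{-\alpha/10}K^{\alpha+1-\beta'}.$$
This is $o(n\delta_n)$, because $n\delta_n=K^{\alpha+1/2}+K$. Combining (10) and (11), we obtain
$$V(t,x)=n^{-1/2}\mathbb W_n(t,x)-n^{-1}\Xi(\tilde h_{[t,x]})+\rho B(t,x)+o(\delta_n).\tag{12}$$

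*Step 4: all of $\mathcal I$.* The same prior tail argument gives $\|\eta\|_\infty\le n$ w.h.p.p. Then $V$ is $\ell n$-Lipschitz for $t\le T_n$. If $\tau=\infty$, it is $O(n^{-2})$ for $t\ge T_n$. With Lemma 6, this extends (12) uniformly to $\mathcal I$. By Lemmas 6 and 11, $\|V\|_\infty/\delta_n$ is bounded in posterior probability, and $\sup_{t\ge c\log n}|V|=o(\delta_n)$.

Fix $\delta>0$. On $\{S_0\ge\delta\delta_n\}$ we have $\sup|V|/S_0=o(1)$, since at each point either $S_0\ge\sqrt{\delta_n}$ or $t\ge c\log n$. On this set, therefore,
$$S_\theta-S_0=S_0(e^{V/S_0}-1)=V+o(\delta_n).$$
On its complement, monotonicity in $t$ gives $S_\theta\le2\delta\delta_n$, and $V=o(\delta_n)$. As $\delta$ is arbitrary, $\|S_\theta-S_0-V\|_\infty=o(\delta_n)$.

The three cases now follow from (12) and Lemma 11, because $\sqrt n\rho$ tends to $0$, $1$ and $\infty$ respectively. ∎

## 6 Discussion

For undersmoothing priors of Matérn type, we have identified the posterior limit at every value of $\alpha$. The proof that $B\not\equiv0$ shows where the bias comes from. Local fluctuations of the coefficients add to the hazard a term containing $z^\top\Gamma z$, which is quadratic in the covariates. No first-order change of $\Omega$ and $\eta$ can cancel it.

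Our assumptions are stronger than those of the consistency theorem in [6]. We require a bounded and smooth $\eta^*$ and a random design, and our limits hold in probability rather than almost surely. The requirement of a non-zero covariate effect identifies $\Omega$. Without it, every sufficiently large $\Omega$ is compatible with the true hazard.

We have not treated the squared exponential kernel, the case $\beta\le\alpha$, or priors on the kernel hyperparameters, which are used in [5]. For the Ornstein–Uhlenbeck kernel the bias scales as $\sqrt D$, so a hyperprior that lets $D$ approach zero might remove it. We leave this question open.

## 7 Appendix

**Proof of Lemma 5.** (a) Since $|\nabla_x\log S_0|\le Ct$, we have $m_t(dx)\ge cw(t)\,dx$ on some subcube of side $(1+t)^{-1}$. The maximum of $|z^\top u|$ on this subcube is at least $c|u|/(1+t)$. The absolute value of an affine function exceeds half its maximum on a fixed fraction of a cube. As $\eta^*$ is bounded, $|r(0,u)|\ge c(|z^\top u|\wedge1)$. This proves the inequality, and letting $u\to0$ gives the bound on $I$.

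(b) Choose a compact interval $\mathcal T_0$ on which $z^\top\eta^*(t)$ is never constant in $x$. It suffices to prove the bounds with $dx$ in place of $m_t$.

If $\dot r^\top y=0$ for all $x$, then $v(1+e^{z^\top\eta^*})=-z^\top u$, which forces $y=0$. Compactness gives $J\ge c$, and Taylor's formula gives the inequality for small $|y|$.

If the inequality failed in general, there would be $t_k\to t$ and $|y_k|\ge c$ with $r(y_k;t_k,x)\to0$ for almost every $x$. In terms of reciprocal hazards, this reads
$$\Omega_k^{-1}+e^{A_k(x)}\to\Omega_0^{-1}+e^{A(x)},$$
where $A_k$ and $A$ are affine and $A$ is not constant. The numbers $\Omega_k^{-1}$ are bounded, so they converge along a subsequence. Then $A_k$ has a finite limit on a set of positive measure, and hence converges to an affine function $A'$. Now $e^{A'}-e^A$ is constant, and differentiation gives $A'=A$. Thus $y_k\to0$, a contradiction. ∎

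**Proof of Lemma 6.** For $|s-s'|\le1$, assumptions (A3) and (A4) give
$$|J(s)|\le Cw(s),\qquad|J(s)-J(s')|\le Cw(s)|s-s'|^{\beta\wedge1}.$$
Lemma 5 gives $|I^{-1}|\le P/w$ and $\langle h^\Omega,h^\Omega\rangle_J>0$. The bounds in $s$ follow. Moreover, for $s<t$,
$$|h^\circ_{t,x}(s)|+|\nabla_{t,x}h^\circ_{t,x}(s)|\le P(s)e^{-c(t-s)},\qquad|c_{t,x}|+|\nabla_{t,x}c_{t,x}|\le Ce^{-ct}.$$

A $\varrho$-ball of small radius $\delta$ either has Euclidean diameter $O(\sqrt\delta)$ or lies in $\{t\ge\frac12\log(1/\delta)\}$. In both cases, the oscillation $f(s)$ of $h^\circ_{t,x}(s)$ or $h_{t,x}(s)$ over the ball satisfies $\int(1+s)f^2w\,ds\le C\delta^c$. This proves the Hölder continuity.

The oscillation of $M_1(\dot r^\top h_{t,x})$ over the ball is at most $C(N_1+R_1)(f)$, whose second moment is at most $C\int(1+s)f^2w\,ds$. The bracketing numbers are thus polynomial, and [20, Theorem 19.5] gives the convergence of $\mathbb W_n$. The continuity and decay of $B$ follow by dominated convergence from $w|\Gamma|\le Pw^{1/q}$.

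It remains to prove that $B\not\equiv0$. Write $\mathcal L(h)=\int h^\top\phi\,ds$, where $\phi$ is continuous and $|\phi|\le Pw^{1/q}$. By the definition of $h_{t,x}$, we have $\mathcal L(h_{t,x})=\int g_{t,x}^\top y^*ds$, where
$$y^*=(0,I^{-1}\phi^u)+\frac{\mathcal L(h^\Omega)}{\langle h^\Omega,h^\Omega\rangle_J}\,h^\Omega .$$
Therefore
$$B(t,x)=-S_0(t,x)\int_0^t\lambda_0\,(b+\dot r^\top y^*)\,ds .$$
Suppose $B\equiv0$ and fix $s\in\mathcal T_0$. Then $b+\dot r^\top y^*=0$ for all $x\in[0,1]^d$, and by analyticity for all $x\in\mathbb R^d$. Let $x\to\infty$ along a ray on which $\sigma_0\to0$. Since $\Gamma(s)$ is positive definite, $b$ grows quadratically, whereas $\dot r^\top y^*$ grows at most linearly. This is a contradiction. ∎

**Proof of Lemma 7.** Let $K_1=K/a$.

*The process $\chi$.* Its paths are entire, and its $k$-th derivative has variance at most $CK_1^{2k}$. With probability at least $1-e^{-n}$, we have $|\chi^{(k)}(i/K_1)|\le n(2K_1)^k$ for all $k\ge0$ and $0\le i\le K_1T_n$.

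On each interval $[i/K_1,(i+1)/K_1)$, expand $\chi$ in powers of $K_1t-i$. Truncate at degree $\lceil\log n\rceil$ and round the coefficients to multiples of $n^{-4}$. On the event above, this approximates $\chi$ within $n^{-3}$ by one of at most $e^{\ell K_1}$ functions. One of the corresponding balls has mass at least $e^{-\ell K_1}$, so Anderson's inequality gives $\Pi(\|\chi\|_\infty\le n^{-3})\ge e^{-\ell K_1}$.

Multiply $\eta^*$ by a smooth cut-off equal to one on $[0,T_n]$. Since $\beta>\alpha$, the product has Sobolev norm of order $\alpha$ at most $\ell$. A smooth Fourier cut-off supported in $|\omega|\le K_1/2$ turns it into a function $f$ with
$$\|f-\eta^*\|_\infty\le CK_1^{-\beta}\le\epsilon n^{-c}.$$
On these frequencies $\hat\kappa_j-\hat k_j\ge c\hat\kappa_j$. Hence the squared norm of $f$ in the reproducing kernel Hilbert space of $\chi$ is at most $\ell K_1$. The Cameron–Martin formula and (A2) give the first bound in (5), because $y-\zeta=(v,\chi-\eta^*)$.

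*The process $\zeta$.* Its increments have variance at most $C|t-s|^{(2\alpha)\wedge1}$. Take a grid of mesh $n^{-C}$ in $[0,T_n]$, with $C$ large. By the inequalities of Dudley and Borell, $\zeta$ oscillates by at most $\epsilon$ on every cell, with probability at least $1-e^{-n}$. A union bound over the grid gives the second bound in (5).

Let $\varsigma_j^2=\operatorname{Var}\zeta_j(t)$ and $e_{j,t}=\operatorname{Cov}(\zeta(\cdot),\zeta_j(t))/\varsigma_j$. This is a unit vector in the reproducing kernel Hilbert space of $\zeta$, and $\langle e_{j,t},f\rangle=f_j(t)/\varsigma_j$.

Put $A=a^{q+1}$ and start with $f=0$. While some coordinate and grid point satisfy $|(\zeta-f)_j(t)|>A\varsigma_j$, take the first such pair and add $\pm Ae_{j,t}$ to $f$, with the sign of $(\zeta-f)_j(t)$. Each step increases
$$\Upsilon(f)=\langle f,\zeta\rangle-\tfrac12\|f\|^2$$
by $A|\langle e_{j,t},\zeta-f\rangle|-A^2/2\ge A^2/2$.

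For fixed $f$ we have $\int e^{\Upsilon(f)}d\Pi=1$, and each step has at most $n^C$ possible outcomes. The probability of making $k=\lceil K_1\rceil$ steps is therefore at most
$$n^{Ck}e^{-kA^2/2}\le e^{-Ka^{2q+1}/4}.$$
Let $\mathcal G$ be the event that the procedure stops earlier and that the two events of probability at least $1-e^{-n}$ above occur. On $\mathcal G$, the final function $f(\zeta)$ takes at most $e^{\ell K_1}$ values and oscillates by at most $\epsilon$ on every cell. Thus $\zeta'=\zeta-f(\zeta)$ satisfies $\|\zeta'\|_\infty\preceq\epsilon$.

Since $\Upsilon(f(\zeta))\ge0$, the Cameron–Martin formula gives, for each possible value $f$,
$$\int\Phi(\zeta-f)\,\mathbf 1\{f(\zeta)=f\}\,d\Pi\le\int\Phi(\zeta-f)\,e^{\Upsilon(f)}d\Pi=\int\Phi(\zeta)\,d\Pi .$$
Finally, let $\psi$ be $(v,\chi+f(\zeta)-\eta^*)$, with $v$ rounded to a multiple of $n^{-3}$ and $\chi$ replaced by its approximation. Summing over the values of $\psi$ and $f$ gives (4). ∎

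**Proof of Lemma 8.** (a) Let $A=(S_\theta/S_0)^{1/2}$. The uncensored observations contribute $m((Ae^{r/2}-1)^2)$ to $H^2$. Reducing an observation to $(X,\mathbf 1\{Z\ge t\})$ shows that $\int(A-1)^2dm_t\le CH^2$ for each $t\le T_n$. Since
$$|r|\wedge1\le C\big(|Ae^{r/2}-1|+|A-1|\big),$$
we get $m((|r(y)|\wedge1)^2)\le\ell H^2$. Lemma 5(b) now bounds $|v|\wedge1$. Lemma 5(a) and the identity $r(0,u)=r(y)-v$ give the rest.

(b) Along a path of hazards $\lambda e^{sg}$, the Fisher information is $\mathbb E[\Delta g(Z,X)^2]\le\|g\|_\infty^2$. Hence the Hellinger distance between any two parameters is at most $C\|y-y'\|_\infty$.

For $\|y\|_\infty\le n^{-c}$, the log-likelihood ratio of one observation is bounded in absolute value by $\ell\|y\|_\infty$. Both expectations in Theorem 1 are then at most $\ell\|y\|_\infty^2$. By (5) and independence, the first condition of that theorem holds with $\bar\epsilon_n=\ell a^\alpha\epsilon$.

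By (A2), the set $\mathcal G\cap\{|v|\le\exp(Ka^{2q})\}$ has a complement of mass at most $Ce^{-Ka^{2q}}\le e^{-5n\bar\epsilon_n^2}$. By Lemma 7, it is covered by $\exp(CKa^{2q})$ balls of radius $\preceq\epsilon$. Theorem 1 proves (b). It also gives $\int e^Ld\Pi\ge\exp(-Ka^C)$ with probability tending to one.

(c) On $\Theta_n$ we have $|v|\le1$, so the likelihood ratio $l$ of one observation is at most $n^C$. With $s=1/\log n$, this implies
$$l^{1+s}\le1+(1+s)(l-1)+C(\sqrt l-1)^2.$$
By Hölder's inequality, a rare event $E$ satisfies
$$\mathbb E_0[e^L\mathbf 1_E]\le e^{CnH^2}\,\mathbb P_0(E)^{s/(1+s)}\le\exp(-Kn^{c/2}).$$
Integrate over $\Theta_n$, and use Markov's inequality and the lower bound on $\int e^Ld\Pi$. ∎

**Proof of Lemma 9.** Let $k$ be the diagonal covariance function of $\zeta$. By (A1) and Plancherel's identity,
$$|k(0)|\preceq\rho,\quad\|\mathcal K\|\preceq\frac1n,\quad\|k\|_2\preceq\frac{\sqrt K}n,\quad\|\hat k'\|_\infty\preceq\frac1{nK},\quad\|sk(s)\|_2\preceq\frac1{n\sqrt K},$$
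with all norms taken on $\mathbb R$. The bound on $|G|$ follows from $0\le G\le\mathcal K$.

The operator $U=(1+n\mathcal KJ)^{-1}=1-nGJ$ has norm $\preceq1$. Hence $f=G(\cdot,t)=Uk(\cdot-t)$ satisfies $\|f\|_2\preceq\sqrt K/n$. Let $\mathsf X$ be multiplication by $s-t$. The commutator $[\mathsf X,\mathcal K]$ has norm $\|\hat k'\|_\infty$, and $Jf$ has compact support. Therefore
$$\mathsf Xf=U\big(\mathsf Xk(\cdot-t)-n[\mathsf X,\mathcal K]Jf\big),\qquad\|\mathsf Xf\|_2\preceq\frac1{n\sqrt K}.$$
It follows that $\|f\|_1\le C(\|f\|_2\|\mathsf Xf\|_2)^{1/2}\preceq1/n$.

Next, replace $J$ by the constant matrix $J(t)$. This turns $G$ into convolution with a function $G^t$, whose Fourier transform is $(\hat k^{-1}+nI(t))^{-1}$. By Plancherel's identity, $G^t$ satisfies the same two $L^2$ bounds as $k$. The resolvent identity reads
$$G(\cdot,t)-G^t(\cdot-t)=nGe_t,\qquad e_t(s)=(J(t)-J(s))\,G^t(s-t).$$
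For $K^{-1/2}\le t\le T_n-K^{-1/2}$ and all $s\in\mathbb R$,
$$|J(t)-J(s)|\le CK^{-(\beta\wedge1)/2}+C\sqrt K|s-t|,$$
so $\|e_t\|_2\le n^{-c}\sqrt K/n$. By the Cauchy–Schwarz inequality, up to errors $O(\rho n^{-c})$,
$$G(t,t)=G^t(0)=\frac\rho{2\pi}\int A_n\,d\omega,\qquad(nGJG)(t,t)=n\int G^tI(t)G^t\,ds=\frac\rho{2\pi}\int A_nI(t)A_n\,d\omega,$$
where $A_n=\big((n\hat k(K\omega))^{-1}+I(t)\big)^{-1}$.

For $\omega\ne0$, the matrix $A_n$ converges to $A=(|\omega|^qD^{-1}+I(t))^{-1}$. Both integrands are at most $(c|\omega|^q+I(t))^{-1}$, whose integral is at most $Pw^{1/q-1}$ by Lemma 5. Replacing $I$ by $sI$ multiplies $\Gamma$ by $s^{1/q-1}$, and differentiating at $s=1$ gives
$$\frac1{2\pi}\int AIA\,d\omega=(1-1/q)\,\Gamma .$$
Since $Pw^{1/q}$ is integrable, dominated convergence proves (6). The two end intervals contribute at most $a^CK^{-1/2}$. ∎

We need two estimates on the data. First, for deterministic $g$, Bernstein's inequality gives, with probability at least $1-4e^{-s}$,
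$$|N(g)-nm(g)|+|R(g)-nm(g)|\le\ell\Big(\sqrt{n\,m(g^2)\,s}+\|g\|_\infty s\Big).\tag{13}$$
Call $g$ *small* if $\|g\|_\infty\le n^{-c}$ and $m(g^2)\le\rho n^{-c}$. Taking $s=Kn^{c/2}$ shows that, for small $g$, the left side of (13) is $O(Kn^{-c/5})$ outside a rare event.

**Lemma 12.** *Let $\Psi(t,x;t',x')$ be deterministic, with $|\Psi|\le\bar\Psi(t,t')\preceq\rho$. Suppose that the integrals of $\bar\Psi$ in either variable are uniformly $\preceq1/n$. Put $\Psi_0(t,x)=\Psi(t,x;t,x)$. Then, for every $k$,*
$$\mathbb P_0\big(|(M\otimes M)(\Psi)-n\,m(\Psi_0)|>K^{2/3}\big)=O(n^{-k}).$$

*Proof.* Expand $M\otimes M=\sum_{i,j}M_i\otimes M_j$. In a term with $i=j$, each part containing $R_i$ is $\preceq1/n$. The diagonal terms thus sum to $N(\Psi_0)+O(a^C)$. By (13), $N(\Psi_0)-nm(\Psi_0)$ has $L^k(\mathbb P_0)$ norm $\preceq\sqrt K$.

The terms with $i<j$ form a martingale in $j$. By (13), $\sum_{i<j}M_i(\Psi(\cdot\,;t,x))$ has $L^k$ norm $\preceq\epsilon$, uniformly in $j,t,x$. The measure $M_j$ is independent of this sum and has total variation at most $\ell$. By Minkowski's inequality, each martingale increment has $L^k$ norm $\preceq\epsilon$. Burkholder's inequality bounds the norm of the sum by $a^C\sqrt n\epsilon=a^C\sqrt K$.

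The terms with $i>j$ are treated alike. The exponent $C$ does not depend on $k$, so Markov's inequality completes the proof. ∎

**Proof of Proposition 10.** Let $\tilde L(y)=W(y)-\frac n2\langle y,y\rangle_J$.

*Step 1: separating the large values.* We work on $\Theta_n$. There we may replace $y$ by $\psi+\zeta'$ in $L$ and in every $F$, since the error $O(n^{-3})$ is negligible. By Lemma 8(a), the function $\psi=(v_\psi,u_\psi)$ satisfies $|v_\psi|+\||\psi|\wedge1\|_w\preceq\epsilon$. We discard from $\mathcal N$ the functions that violate this bound. Define
$$y_2=\big(0,u_\psi\mathbf 1\{|u_\psi|>\sqrt\epsilon\}\big),\qquad\psi_1=\psi-y_2,\qquad y_1=\psi_1+\zeta',\qquad\check y=|y_2|\wedge1.$$
Then $\|y_1\|_\infty\le2\sqrt\epsilon$ and $\|y_1\|_w+\|\check y\|_w\preceq\epsilon$. Where $y_2\ne0$, we have $|y_1|\preceq\epsilon$ and $\check y\ge\sqrt\epsilon$.

If $F(0)=0$ and the first two derivatives of $F$ are bounded by $\ell$, then
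$$|F(y_1+y_2)-F(y_1)-F(y_2)|\le\ell\,|y_1|\check y.\tag{14}$$
The function $|y_1|\check y$ is small, and $n\,m(|y_1|\check y)\preceq K\sqrt\epsilon$. Applying (14) to $r$ and $e^r-1$ gives $L(y)=L(y_1)+L(y_2)+O(Kn^{-c})$ outside a rare event.

Next, $L(y_1)=M(r(y_1))-R((e^r-1-r)(y_1))$. The functions $r(y_1)-\dot r^\top y_1$ and $(e^r-1-r)(y_1)$ are $O(|y_1|^2)$, and hence small. Also $n\,m(|y_1|^3)\preceq K\sqrt\epsilon$. Thus $L(y_1)=\tilde L(y_1)+O(Kn^{-c})$ outside a rare event. By Lemma 8(c), w.h.p.p.
$$L(y)=L(y_2)+\tilde L(y_1)+O(Kn^{-c}).\tag{15}$$

*Step 2: the Gaussian integral.* Put
$$\mathcal Z=\int e^{\tilde L(\zeta)}d\Pi,\qquad\hat y(t)=M(G(t,\cdot)\dot r),\qquad\varphi=(1-nGJ)\psi_1 .$$
Completing the square shows that the measure $e^{\tilde L(\psi_1+\zeta)}d\Pi$ has total mass
$$\mathcal Z\exp\big(W(\varphi)-\tfrac n2\langle\psi_1,\varphi\rangle_J\big).\tag{16}$$
Under its normalised version,
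$$\psi_1+\zeta=\varphi+\hat y+\xi,\qquad\xi\sim N(0,G).\tag{17}$$

Since $\psi_1=\varphi+n\mathcal KJ\varphi$, we have $\langle\psi_1,\varphi\rangle_J\ge\langle\varphi,\varphi\rangle_J$. The first coordinate of $\varphi$ is constant on $[0,T_n]$, so the two parts of Lemma 5 give $\langle\varphi,\varphi\rangle_J\ge\|\varphi\|_w^2/\ell$. By Lemma 9, $\|\varphi\|_\infty\preceq\sqrt\epsilon$. Moreover, Lemma 8(a) gives
$$\mathbb E_0e^{L(y_2)/2}\le e^{-nH(y_2)^2/2}\le e^{-n\|\check y\|_w^2/\ell}.$$
The functions $\varphi$ and $y_2$ are determined by $\psi$. Use Markov's inequality for $L(y_2)$, (13) for $W(\varphi)$, and a union bound over $\mathcal N$. With probability tending to one, for all $\psi\in\mathcal N$,
$$L(y_2)+W(\varphi)-\tfrac n2\langle\psi_1,\varphi\rangle_J\le\ell K/a-n\big(\|\check y\|_w^2+\|\varphi\|_w^2\big)/\ell.\tag{18}$$

*Step 3: the denominator.* Let $\mu_i\preceq1$ be the eigenvalues of $nJ^{1/2}\mathcal KJ^{1/2}$. Then $\mathcal Z\ge\prod_i(1+\mu_i)^{-1/2}$. By (6),
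$$\sum_i\log(1+\mu_i)\le\ell\sum_i\frac{\mu_i}{1+\mu_i}=\ell n\int\operatorname{tr}(JG_0)\,dt\le\ell K,$$
so $\mathcal Z\ge e^{-\ell K}$.

With probability tending to one, $\|\hat y\|_\infty\preceq\epsilon$. On a grid of polynomial size this follows from (13) and Lemma 9. It extends to all $t$, because $G\le\mathcal K$ makes the kernel $G$ uniformly Hölder and $M$ has total variation at most $\ell n$. By Anderson's inequality, $\xi$ satisfies the second bound in (5).

Let $\mathcal S=\{\|y-\zeta\|_\infty\le\epsilon n^{-c},\ \|\zeta\|_\infty\le a^C\epsilon\}$, with $C$ large. By (5), and by (17) with $\psi_1=0$,
$$\int_{\mathcal S}e^{\tilde L(\zeta)}d\Pi\ge\tfrac12\mathcal Ze^{-\ell K/a}.$$
On $\mathcal S$, the expansion of $L(y_1)$ in Step 1 applies to $y$ itself, and $\dot r^\top(y-\zeta)$ is small. Hence $L(y)=\tilde L(\zeta)+O(Kn^{-c})$ outside a rare event $E_y$. Hoeffding's lemma gives $\mathbb E_0e^{2\tilde L(\zeta)}\le\exp(Ka^C)$ on $\mathcal S$. By the Cauchy–Schwarz inequality,
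$$\mathbb E_0\int_{\mathcal S}e^{\tilde L(\zeta)}\mathbf 1_{E_y}\,d\Pi\le\exp(-Kn^c).$$
This is negligible compared with $e^{-\ell K}$. Thus, with probability tending to one,
$$\int e^Ld\Pi\ge\mathcal Ze^{-\ell K/a}\ge e^{-\ell K}.\tag{19}$$

*Step 4: comparison with the Gaussian law.* On $\Theta_n$, define $\xi=y_1-\varphi-\hat y$. Let $\mathcal E$ be a measurable set of pairs $(\psi,\xi)$, which may depend on the data. Combining (4) with (15)–(19) gives
$$\Pi_n(\mathcal E)\le o_{\mathbb P_0}(1)+e^{\ell K/a}\max_{\psi\in\mathcal N}\,e^{-n(\|\check y\|_w^2+\|\varphi\|_w^2)/\ell}\;N(0,G)\{\xi:(\psi,\xi)\in\mathcal E\}.$$
This has two consequences. First, w.h.p.p.
$$\|\check y\|_w^2+\|\varphi\|_w^2\le\rho a^{-1/2}.\tag{20}$$
Second, a property of $\xi$ holds w.h.p.p. if, given the data, it fails under $N(0,G)$ with probability at most $\exp(-Ka^{-1/2}/\ell)$.

*Step 5: linear and quadratic terms.* Consider polynomially many deterministic vector functions $f(t,x)$ with $|f|\le\ell$, and symmetric matrix functions $A(t)$ with $|A|\le\ell w$. Include $A=w\,\mathrm{Id}$.

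By Lemma 9, the kernels $f^\top G\dot r$, $f^\top Gf$ and $n\dot r^\top(GAG)\dot r$ satisfy the hypotheses of Lemma 12. Hence, with probability tending to one,
$$M(f^\top\hat y)=n\,m(f^\top G_0\dot r)+O(K^{2/3}),\qquad(M\otimes M)(f^\top Gf)\le\ell K,$$
$$\int\hat y^\top A\hat y\,dt=\int\operatorname{tr}\big(A\,(nGJG)(t,t)\big)\,dt+O(K^{2/3}/n).$$
In particular, $\|\hat y\|_w^2\le C\rho$.

We have $J^{1/2}GJ^{1/2}\le1/n$ and $w\le\ell I$. Thus $G^{1/2}AG^{1/2}$ has operator norm at most $\ell/n$. By (6), its trace norm is at most $\ell\rho$. Under $N(0,G)$, the variables $\int\xi^\top A\hat y\,dt$ and $M(f^\top\xi)$ have variances at most $\ell\rho/n$ and $\ell K$. By the Hanson–Wright inequality and the Gaussian tail bound, the inequalities
$$\Big|\int\big(\xi^\top A\xi-\operatorname{tr}(AG_0)\big)dt\Big|+\Big|\int\xi^\top A\hat y\,dt\Big|+\frac{|M(f^\top\xi)|}n\le\rho a^{-1/4}$$
fail with total probability at most $\exp(-Ka^{-1/2}/\ell)$. By Step 4, they hold w.h.p.p.

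By (13), a union bound over $\mathcal N$, and (20), we also have $|M(f^\top\varphi)|\le\ell Ka^{-3/4}$. The quadratic terms containing $\varphi$ are bounded by (20) and the Cauchy–Schwarz inequality. Since $y_1=\varphi+\hat y+\xi$, we conclude that
$$M(f^\top y_1)=n\,m(f^\top G_0\dot r)+O(\ell Ka^{-1/4}),\qquad\int y_1^\top Ay_1\,dt=\int\operatorname{tr}(A\Sigma)\,dt+O(\ell\rho a^{-1/4}).\tag{21}$$

Finally, $(R-nm)(f^\top y_1)=\int\phi^\top y_1\,dt$, where $\phi(t)$ is the centred version of $\sum_i\mathbf 1\{Z_i\ge t\}(\lambda_0f)(t,X_i)$. By Bernstein's inequality, its $L^k(\mathbb P_0)$ norm is at most $C_k\ell\sqrt{nw(t)+1}$ for every $k$. Hence $\int|\phi|^2/(nw+1)\,dt\le a$ for all $f$ in the family, with probability tending to one. The Cauchy–Schwarz inequality gives
$$|(R-nm)(f^\top y_1)|\preceq\sqrt K.\tag{22}$$

*Step 6: admissible functions.* By (14) and Taylor's formula,
$$F(y)=\dot F^\top y_1+F(y_2)+g,$$
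where $g$ is small. By Lemma 8(c), the contribution of $g$ to $N-nm$ and to $R-nm$ is $O(Kn^{-c})$ w.h.p.p. Since $|F(y_2)|\le\ell\check y$, the contribution of $F(y_2)$ is $O(\ell Ka^{-3/4})$, by (13), a union bound over $\mathcal N$, and (20). Now (21) and (22), with $f=\dot F$, prove (7).

For (8), we use the pointwise expansion
$$F(y)=\dot F^\top\bar y+\tfrac12y_1^\top\ddot Fy_1+O\big(\ell(|y_1|^3+\check y^2+n^{-3})\big).$$
Where $y_2=0$, this is Taylor's formula. Where $y_2\ne0$, it follows from $|F(y)-\dot F^\top\bar y|\le\ell(|y|\wedge1)^2$ and $|y_1|\le\check y$. Integrate against $w$, and apply (20) and (21) with $A=w\ddot F$. ∎

**Proof of Lemma 11.** Let $p_\nu$ be the prior density of $v$. For $h=(h^v,h^u)\in\mathbb R\times\mathbb H$ and a set $\mathcal V$ on which $p_\nu>0$, the Cameron–Martin formula gives
$$\int_{\mathcal V}\exp\Big(L(y+h)-L(y)-\langle h,\eta\rangle_{\mathbb H}-\tfrac12\|h\|_{\mathbb H}^2\Big)\frac{p_\nu(v+h^v)}{p_\nu(v)}\,d\Pi_n=\Pi_n(\mathcal V+h).\tag{23}$$

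*Finite-dimensional distributions.* Let $h$ be a fixed linear combination of $h^\Omega$ and finitely many $h_{t,x}$. Let $\tilde h$ be the same combination of $\tilde h^\Omega$ and the $\tilde h_{[t,x]}$. Take
$$\mathcal V=\{|v|\le\sqrt\epsilon,\ (N+R)(|y|\wedge1)\le n\sqrt\epsilon\}.$$
By Lemma 8, $|v|\preceq\epsilon$ w.h.p.p. Proposition 10, with $F=|y|^2/(1+|y|^2)$, and the Cauchy–Schwarz inequality give $(N+R)(|y|\wedge1)\le\ell n\epsilon$ w.h.p.p. Hence both $\mathcal V$ and $\mathcal V+\tilde h/\sqrt n$ have high posterior probability.

The second derivatives of $r$ and $e^r$ are bounded and Lipschitz for $|v|\le1$. Thus, uniformly on $\mathcal V$,
$$L(y+\tilde h/\sqrt n)-L(y)=\frac{\partial_{\tilde h}L(y)}{\sqrt n}+\frac{M(\tilde h^\top\ddot r\tilde h)-R((\dot r^\top\tilde h)^2)}{2n}+O(\ell\sqrt\epsilon).$$
By Chebyshev's inequality, the middle term tends to $-\frac12\langle h,h\rangle_J$. Now (23), (9) and (A2) give
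$$\int_{\mathcal V}e^{\Xi(\tilde h)/\sqrt n}\,d\Pi_n\to e^{\langle h,h\rangle_J/2}$$
in probability. This proves convergence of the finite-dimensional distributions. It also shows that $\Xi(\tilde h^\Omega)/\sqrt n$ is tight.

*Equicontinuity.* Since $c_{t,x}$ is uniformly continuous, it remains to treat $\Xi(\tilde h^\circ_{[t,x]})/\sqrt n$. When $h^v=0$, the set $\{|v|\le1\}$ is invariant under the shift. Hence (23) and the boundedness of the second derivatives give
$$\int e^{\Xi(h)}\,d\Pi_n(\,\cdot\mid|v|\le1)\le\exp\Big(C(N+R)(|h|^2)+\tfrac12\|h\|_{\mathbb H}^2\Big)$$
for all such $h$.

By (13), with probability tending to one, $(N+R)(|h|^2)\le Cn\|h\|_w^2+\ell$ for all differences $h$ of two functions $\tilde h^\circ$ indexed by the grid. By (9) and Lemma 6, the process then has sub-Gaussian increments with scale $C\varrho^c+n^{-c}$.

Apply Dudley's chaining bound down to scale $n^{-c}$, and a union bound over the grid for the last link. The expected oscillation over $\varrho$-distances at most $\delta$ is at most $C\delta^c+Cn^{-c}\sqrt{\log n}$. This proves asymptotic equicontinuity, and hence the lemma. ∎
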